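# Two-Way Autoregressive Flows and the Arrow of Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal autoregressive flows orient a time series by fitting an additive or affine noise model in each direction of time. Their identifiability theory covers two variables, and hence one lag. We determine how many lags it can be extended to for stationary scalar series. First, consider autoregressions with additive Gaussian noise and a continuous mechanism. Up to order three, a backward additive model exists only if the process is linear, and at order four only if it is time-reversible. At order five we construct an analytic, strongly irreversible autoregression with the same additive Gaussian noise in both directions. These facts follow from a complete description, at every finite order, of the Gaussian additive autoregressions that have a backward additive model. Second, for affine models with Gaussian noise in both directions, irreversible examples first appear at order two, or at order three if the scale is bounded below. Finally, for smooth additive models and a positive analytic noise density, irreversible examples exist exactly when the noise is Gaussian, log-gamma or generalized logistic. Order five suffices in all three cases.

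## 1 INTRODUCTION

Recovering the direction of time from a recording is a standard test for causal discovery, because the true answer is known. The usual approach is to fit a restricted structural equation model in both directions and to retain the direction in which it holds. No method can succeed if the process is *reversible*, meaning that it has the same law as its time reversal. The most one can ask of a model class is that it reveals the direction whenever the process is irreversible.

Scalar linear autoregressions meet this standard. Apart from i.i.d. sequences, they have a backward linear model with independent noise only when they are Gaussian, and then they are reversible (Weiss, 1975; Peters et al., 2009).

For non-linear models, the available guarantees come from bivariate theory. Hoyer et al. (2009) and Zhang and Hyvärinen (2009) treated additive noise. Khemakhem et al. (2021) introduced causal autoregressive flows (CAREFL), in which the cause also modulates the scale of the noise, and characterized the unidentifiable pairs under Gaussian noise. They proposed comparing likelihoods across orderings of more than two variables, and they used their additive and affine flows to infer the arrow of time in EEG data.

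It is natural to expect that the bivariate guarantee survives when the flow conditions on several lags. A backward model has to reverse every edge of an infinite graph, using a single mechanism at all times. In this work we show that this can nevertheless be done, and for Gaussian noise we find exactly how many lags it takes.

First, we classify the autoregressions with additive Gaussian noise whose reversal is also additive, with no assumption on the backward noise. For continuous mechanisms, non-linear examples begin at order four and irreversible ones at order five. This is our main result. Second, we find the corresponding thresholds for affine flows with Gaussian noise. Finally, for smooth additive models we determine which positive analytic noise densities admit irreversible examples. To our knowledge, neither the irreversible Gaussian examples nor the thresholds were known.

## 2 PRELIMINARIES

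### 2.1 Affine Autoregressions

Throughout, $X=(X_t)_{t\in\mathbb Z}$ is a real-valued, strictly stationary process, and $x_{i:j}=(x_i,\dots,x_j)$. We call $X$ an *affine autoregression of order $p$* if

$$X_t=f(X_{t-p:t-1})+e^{s(X_{t-p:t-1})}Z_t. \tag{1}$$

Here $f$ and $s$ are measurable, and $Z_t$ has a fixed law and is independent of $(X_u)_{u<t}$. This is the CAREFL equation with time as the ordering. We call $f$ the *mechanism*. The model is *additive* if $s=0$. Order $p$ includes all lower orders, and Gaussian laws are always non-degenerate.

The reversal $(X_{-t})$ of a Markov process of order $p$ is Markov of order $p$. A backward model therefore gains nothing from longer memory.

Any law on $\mathbb R^{p+1}$ whose first $p$ and last $p$ coordinates are equally distributed is the law of $X_{0:p}$ for a unique stationary Markov process of order $p$. Its forward and backward transition kernels are the two *end conditionals*: the law of $X_p$ given $X_{0:p-1}$, and the law of $X_0$ given $X_{1:p}$. All our examples have an everywhere positive transition density, so they are ergodic.

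### 2.2 Two-Way Processes and the Likelihood Ratio

**Definition 1.** A process is *two-way additive* if it and its reversal are both additive autoregressions, possibly with different noise laws. It is *two-way Gaussian* if both are affine autoregressions with Gaussian noise.

For such a process, a recording may come from $X$ played forward, or from the equally admissible model $(X_{-t})$ played backward. Every decision rule errs with probability at least $1/2$ in one of these two cases, at every sample size.

The likelihood ratio shows this directly. Let $m$ be the density of $p$ consecutive values. Factorizing the density of each window in two ways gives

$$\sum_{t=p}^{n}\log\frac{p_{\rm forward}(X_t\mid X_{t-p:t-1})}{p_{\rm backward}(X_{t-p}\mid X_{t-p+1:t})}=\log m(X_{n-p+1:n})-\log m(X_{0:p-1}).$$

For a two-way process both kernels belong to the model class, and the total evidence for one over the other stays bounded in probability as $n\to\infty$.

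## 3 ADDITIVE FLOWS WITH GAUSSIAN NOISE

### 3.1 From Conditional Correlations to Autoregressions

We use the D-vine construction of Joe (1996) and Bedford and Cooke (2002), with Gaussian pairs whose correlation may depend on the values between them. Fix $\mu\in\mathbb R$, $\tau>0$ and measurable functions

$$\rho_k:\mathbb R^{k-1}\to(-1,1),\qquad k\ge1,$$

with $\rho_k=0$ for $k>p$. In particular, $\rho_1$ is a constant.

Let $M_0=\mathcal N(\mu,\tau^2)$. For $k\geq1$, define a law $M_k$ for $x_{0:k}$ in two steps:

1. Draw the middle block $x_{1:k-1}$ from $M_{k-2}$. This block is empty if $k=1$.
2. Given the middle block, draw $(x_0,x_k)$ from a bivariate Gaussian with correlation $\rho_k(x_{1:k-1})$. Its two margins are the backward and forward end conditionals of $M_{k-1}$, evaluated at $x_{1:k-1}$.

By induction, both end conditionals of $M_k$ are Gaussian, and both $x_{0:k-1}$ and $x_{1:k}$ have law $M_{k-1}$. The construction is thus well defined and yields a two-way Gaussian process of order $p$. We call it a *vine process*.

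Reversing time reverses the arguments of every $\rho_k$, and the law of the process determines the $\rho_k$ almost everywhere. Hence

$$X\text{ is reversible}\iff \rho_k(x_1,\dots,x_{k-1})=\rho_k(x_{k-1},\dots,x_1)\ \text{ a.e., for all }k. \tag{2}$$

For $i<j$, write $\rho_{ij}=\rho_{j-i}(x_{i+1:j-1})$. Let $f_{ij},V_{ij}$ be the mean and variance of $X_j$ given $x_{i:j-1}$. Let $g_{ij},W_{ij}$ be those of $X_i$ given $x_{i+1:j}$. Starting from $f_{jj}=g_{jj}=\mu$ and $V_{jj}=W_{jj}=\tau^2$, Gaussian conditioning gives a state-dependent Levinson–Durbin recursion:

$$\begin{aligned}
f_{ij}&=f_{i+1,j}+\rho_{ij}\sqrt{V_{i+1,j}/W_{i,j-1}}\;(x_i-g_{i,j-1}), & V_{ij}&=V_{i+1,j}(1-\rho_{ij}^2),\\
g_{ij}&=g_{i,j-1}+\rho_{ij}\sqrt{W_{i,j-1}/V_{i+1,j}}\;(x_j-f_{i+1,j}), & W_{ij}&=W_{i,j-1}(1-\rho_{ij}^2).
\end{aligned} \tag{3}$$

### 3.2 Classification and Identifiability

A non-constant $\rho_k^2$ makes the variances in (3) depend on the state. To obtain additive noise, this dependence has to cancel in both directions at once. The cancellation is governed by

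$$u_{ij}=\log(1-\rho_{ij}^2),\qquad D_{ij}=\sum_{i\le a<b\le j}u_{ab},$$

where empty sums are zero. For a Gaussian process, $D_{ij}$ is the log-determinant of the correlation matrix of $X_{i:j}$.

**Theorem 1 (Classification).** *Let $p\ge2$.*

*(i) The two-way additive processes of order $p$ with Gaussian forward noise are exactly the vine processes of order $p$ for which $D_{0,p-1}$ and $D_{0,p}$ are almost everywhere constant. Their backward noise is Gaussian with the same variance.*

*(ii) Any $\mu,\tau,\rho_1,\dots,\rho_{p-2}$ with $\sup|\rho_k|<1$ can be completed to such a process by a choice of $\rho_{p-1}$ and $\rho_p$. If the given functions are real-analytic, both mechanisms can be taken real-analytic.*

Thus two extra lags remove the state dependence of the variance in both directions. The last freely chosen function, $\rho_{p-2}$, has $p-3$ arguments. It needs one argument to be non-constant and two to be asymmetric, which explains the thresholds below.

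**Theorem 2 (Sharp order).** *Consider two-way additive processes of order $p$ with Gaussian forward noise and a continuous forward mechanism $f$.*

*(i) If $p\le3$, the process is Gaussian and $f$ is an affine function.*

*(ii) If $p=4$, the process is reversible. There are examples in which $f$ is analytic and non-linear.*

*(iii) For every $\varepsilon>0$ there is an ergodic example of order five, with analytic mechanisms in both directions, in which the laws of $(X_0,X_1,X_2,X_3)$ and $(X_3,X_2,X_1,X_0)$ are at total variation distance at least $1-\varepsilon$.*

The proofs are in Appendices A and B.

### 3.3 An Explicit Process of Order Five

Let $r:\mathbb R^2\to[\delta,1-\delta]$ be analytic, where $0<\delta<1/2$, and let $0<\sigma<\inf(1-r^2)$. Put

$$r_i=r(x_i,x_{i+1}),\qquad v_i=1-r_i^2,\qquad q_i=\sqrt{v_iv_{i+1}-\sigma^2}.$$

Consider the vine process with $\mu=0$, $\tau=1$ and

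$$\rho_1=\rho_2=0,\qquad \rho_3(x_{1:2})=r_1,\qquad \rho_4(x_{1:3})=\frac{q_1}{\sqrt{v_1v_2}},\qquad \rho_5(x_{1:4})=r_2 .$$

By (3), its forward and backward variances are

$$V_{05}=v_3\cdot\frac{\sigma^2}{v_2v_3}\cdot v_2=\sigma^2,\qquad W_{05}=v_1\cdot\frac{\sigma^2}{v_1v_2}\cdot v_2=\sigma^2 .$$

The same recursion gives the two structural equations

$$\begin{aligned}
x_5&=r_3x_2+\frac{q_2}{v_2}(x_1-r_2x_4)+r_2\Big[x_0-r_1x_3-\frac{q_1}{v_2}(x_4-r_2x_1)\Big]+\sigma z,\\
x_0&=r_1x_3+\frac{q_1}{v_2}(x_4-r_2x_1)+r_2\Big[x_5-r_3x_2-\frac{q_2}{v_2}(x_1-r_2x_4)\Big]+\sigma\tilde z .
\end{aligned} \tag{4}$$

Both $z$ and $\tilde z$ are standard Gaussian. The first is independent of everything before time $5$, and the second of everything after time $0$. By (2), the process is irreversible whenever $r(x,y)\not\equiv r(y,x)$.

Every window of this process is exactly an affine flow with Gaussian base in both temporal orderings, so changing the window length does not break the tie. Moreover, the pairs $(X_t,X_{t+l})$ are exchangeable for $l=1,2,3$. These are the lags used in the EEG experiment of Khemakhem et al. (2021).

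## 4 AFFINE FLOWS AND OTHER NOISE DISTRIBUTIONS

### 4.1 Changing the Class of Transformers

The threshold depends on which transformers are allowed.

**Theorem 3.** *Suppose that the forward noise is Gaussian. The table gives the least order at which an irreversible process has both a forward and a backward model of the stated kinds.*

| | Forward model | Backward model | Least order |
|---|---|---|---|
| (a) | affine | affine, Gaussian noise | 2 |
| (b) | affine, $s$ bounded below | affine, Gaussian noise | 3 |
| (c) | additive, measurable mechanism | additive, any noise | 3 |
| (d) | additive, continuous mechanism | additive, any noise | 5 |
| (e) | additive, Lipschitz mechanism | additive, any noise, Lipschitz mechanism | none |

*The examples for (a), (b) and (d) have analytic coefficients. In case (e), every process with both models is Gaussian.*

The proof is in Appendix C. By row (a), the Gaussian affine model reveals the direction of every irreversible process that it generates with one lag, and this already fails with two. The example is

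$$X_t=-\frac{X_{t-1}^2}{\Lambda_t}+\frac{Z_t}{\sqrt{\Lambda_t}},\qquad \Lambda_t=1+(1+X_{t-2})^2+X_{t-1}^2, \tag{5}$$

with standard Gaussian $Z_t$.

### 4.2 Changing the Noise

For $\alpha,\beta>0$, the *log-gamma* density is proportional to $\exp(\alpha z-e^z)$, and the *generalized logistic* density is proportional to $e^{\alpha z}(1+e^z)^{-\alpha-\beta}$.

**Theorem 4.** *Let $\nu$ have a positive real-analytic density on $\mathbb R$. The following are equivalent.*

*(a) Some irreversible two-way additive process of finite order has forward noise $\nu$, mechanisms of class $C^3$, and a positive $C^3$ backward noise density.*

*(b) Some ergodic, irreversible, two-way additive process of order five has analytic mechanisms and noise $\nu$ in both directions.*

*(c) Up to an invertible affine change of variable, $\nu$ is Gaussian, log-gamma or generalized logistic.*

*For generalized logistic noise, the mechanisms in (b) can be taken bounded and Lipschitz.*

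The proof is in Appendix D. The non-Gaussian examples come from a different construction, based on a subset of the 6-cycle that is not a rotation of its mirror image.

The lower bounds of Theorem 2 do need Gaussian noise. Let $E_0,E_1,E_2$ be independent standard exponentials, and set

$$X_0=\log(E_0/E_1),\qquad X_1=\log(E_1/E_2).$$

The margins are equal, so this pair defines a stationary chain of order one. We have

$$X_1=-\log(1+e^{X_0})+\log\frac{E_0+E_1}{E_2},\qquad X_0=\log(1+e^{-X_1})+\log\frac{E_0}{E_1+E_2}.$$

The sum of two independent standard exponentials is independent of their ratio, so both equations are additive noise models. One regression function is strictly concave and the other strictly convex. The chain is therefore irreversible.

## 5 DISCUSSION

The closest positive results on the arrow of time concern linear models (Peters et al., 2009; Bauer et al., 2016). We have restricted attention to scalar series because vector Gaussian autoregressions are already two-way and can be irreversible.

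For general graphs, identifiability is obtained by conditioning on other variables and applying a bivariate theorem. This is done by Peters et al. (2014) for additive noise and by Xia et al. (2026) for location-scale noise; see Immer et al. (2023) for the bivariate location-scale case. Peters et al. (2014) also observe that a linear Gaussian edge inside a non-linear model can be reversed. Process (4) is consistent with these results, since it is linear in its oldest lag when the other lags are fixed. Reversing that one edge is only the first step, however. A backward model must reverse all the remaining edges and recover a constant noise variance. Theorem 1 says exactly when this is possible.

Several ingredients are classical. Densities with Gaussian conditionals in both directions go back to Bhattacharyya (1943); see also Gelman and Meng (1991) and Theorem 2 of Khemakhem et al. (2021). The window densities in Appendices C and D are conditionally specified models of the kind surveyed by Arnold et al. (2001), and our processes are the outputs of their systematic-scan Gibbs samplers. D-vines have been applied to serial data by Smith et al. (2010), among others. Lemma 2 is a variant of the characterization of exponential location families by Ferguson (1962).

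The implication (a)⇒(c) of Theorem 4 is in substance the bivariate classification of Zhang and Hyvärinen (2009), and the pair in Section 4.2 is one of their exceptional cases. We include a short proof of the explicit form that we need. The new part of Theorem 4 is that every exceptional noise law occurs in a stationary irreversible process.

Our examples form infinite-dimensional families, but they are special, and we make no claim that they describe typical recordings. We have not determined the least order for every log-gamma and generalized logistic law. Infinite memory is also left open.

## 6 CONCLUSION

For stationary scalar autoregressions with a continuous mechanism, additive Gaussian noise reveals the direction of every irreversible process up to order four, and this fails at order five. For affine flows with Gaussian noise in both directions, the corresponding guarantee holds only at order one. Extending it to longer memory requires further assumptions. For Gaussian additive models, Lipschitz mechanisms in both directions are enough.

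# Appendix

In every case below the forward noise has a positive density. All finite windows then have positive densities, so "almost everywhere" may be read with respect to Lebesgue measure.

## A Reduction to vine processes

**Lemma 1.** *Let $(X,Y)$ have a density $m$ with Gaussian conditionals in both directions. Then $-2\log m$ agrees almost everywhere with a polynomial of degree at most two in each variable. If $\operatorname{Var}(Y\mid X)$ is bounded away from zero, then $(X,Y)$ is jointly Gaussian.*

*Proof.* Almost everywhere,

$$-2\log m(x,y)=\sum_{j=0}^2a_j(x)y^j=\sum_{j=0}^2b_j(y)x^j .$$

Choose three distinct values of $y$ at which the second equality holds for almost every $x$. Solving the resulting linear system shows that each $a_j$ is almost everywhere a polynomial of degree at most two.

Under the variance bound, the polynomial $a_2=1/\operatorname{Var}(Y\mid X=\cdot)$ is bounded, hence constant. The monomials $x^2y^2$ and $xy^2$ are then absent. So $b_2$ is an affine function that is positive almost everywhere, and it is constant too. The polynomial therefore has total degree two. ∎

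**Proposition 1.** *A two-way Gaussian process of order $p$ whose forward variance is bounded away from zero is a vine process of order $p$.*

*Proof.* Let $c>0$ be the lower bound. Suppose that both end conditionals of $X_{0:k}$ are Gaussian, and that the forward one has variance at least $c$. This holds for $k=p$.

By Lemma 1, $(X_0,X_k)$ is jointly Gaussian given almost every value of $X_{1:k-1}$. Call its correlation $\rho_k$. In particular, $X_k$ and $X_0$ are each Gaussian given $X_{1:k-1}$, and the former has conditional variance at least $c$. By stationarity, these two laws are the end conditionals of $X_{0:k-1}$. The hypothesis thus passes from $k$ to $k-1$.

At $k=0$ it says that $X_0$ is Gaussian. Reading the steps upward shows that $X_{0:k}$ has law $M_k$ for each $k\le p$. The law of $X_{0:p}$ determines the process. ∎

**Lemma 2.** *If a two-way additive process has Gaussian forward noise, then its backward noise is Gaussian.*

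*Proof.* Normalize the forward noise to be standard, and take the order $p$ minimal. If $p=0$, the process is i.i.d. Gaussian and we are done.

Otherwise, $x\mapsto f(x,w)$ is not almost everywhere constant for a set of middle blocks $w$ of positive measure. Fix a typical such $w$ and write $h(x)=f(x,w)$. Let $m$ be the density of $X_0$ given $w$. Given also $X_p=y$, the density of $X_0$ is

$$q_y(x)\propto m(x)\,e^{-h(x)^2/2+yh(x)} .$$

This is defined for every real $y$. The map $y\mapsto q_y$ is injective, and it is continuous in $L^1$.

By backward additivity, $q_y$ is a translate of the backward noise law for almost every $y$. The translates of a probability law form a weakly closed set, so this holds for every $y$. Hence $q_y=q_0(\cdot-\gamma(y))$, where $\gamma$ is continuous and injective and $\gamma(0)=0$. For every $a$ in the open interval $\gamma(\mathbb R)$ we get

$$\log q_0(x-a)-\log q_0(x)=\gamma^{-1}(a)\,h(x)+\text{const}\quad\text{a.e.} \tag{6}$$

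For small $b$, consider $\log q_0(x-b-\gamma(1))-\log q_0(x-b)$. By (6) at the point $x-b$, it equals $h(x-b)$ plus a constant. By two applications of (6) at the point $x$, it is an affine function of $h(x)$. Thus

$$h(x-b)=\lambda(b)h(x)+\kappa(b)\quad\text{a.e.} \tag{7}$$

for all small $b$, and by iteration for all real $b$.

Let $K(y)=\log\int e^{yh}q_0$, which is finite on $\mathbb R$. Under $q_y$, the variable $h$ has variance $K''(y)>0$ and skewness $K'''(y)/K''(y)^{3/2}$. By (7), its laws for different $y$ are affine images of one another. The skewness therefore has constant absolute value, and by continuity it is constant.

It follows that $(K'')^{-1/2}$ is an affine function. It is positive on all of $\mathbb R$, so it is constant. Thus $h$ is Gaussian under each $q_y$, always with the same variance.

Consequently $\lambda(b)^2=1$ for small $b$, and $\lambda(b)=\lambda(b/2)^2=1$. By (7), $\kappa$ is then measurable and additive, hence linear, and by Fubini's theorem $h$ is almost everywhere affine. Since $h$ is non-constant and Gaussian under $q_0$, the density $q_0$ is Gaussian. ∎

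## B Identifiability of the additive model

### B.1 Proof of Theorem 1

(i) By Lemma 2 and Proposition 1, every process under consideration is a vine process. For a vine process, (3) gives

$$V_{ij}=\tau^2e^{D_{ij}-D_{i,j-1}},\qquad W_{ij}=\tau^2e^{D_{ij}-D_{i+1,j}}. \tag{8}$$

It is two-way additive exactly when $V_{0p}$ and $W_{0p}$ are constant.

If $D_{0,p-1}$ and $D_{0p}$ are constant, then $D_{1p}=D_{0,p-1}$, since one is a shift of the other. So $V_{0p}$ and $W_{0p}$ are the same constant.

Conversely, suppose that both variances are constant. By (8), $D_{1p}-D_{0,p-1}$ is constant. Shifting and summing shows that $D_{p,2p-1}-D_{0,p-1}$ is constant. These two functions depend on disjoint sets of coordinates, so each is almost everywhere constant. By (8), so is $D_{0p}$.

(ii) Inclusion–exclusion gives, for $i<j$,

$$u_{ij}=D_{ij}-D_{i,j-1}-D_{i+1,j}+D_{i+1,j-1}. \tag{9}$$

The conditions $D_{0,p-1}=c$ and $D_{0p}=2c+c'$ are therefore equivalent to

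$$u_{0,p-1}=c-D_{0,p-2}-D_{1,p-1}+D_{1,p-2},\qquad u_{0p}=c'+D_{1,p-1}. \tag{10}$$

The right-hand sides involve only $\rho_1,\dots,\rho_{p-2}$. They are bounded and depend only on $x_{1:p-2}$. Choose $c$ and $c'$ so that both are at most $-1$, and set

$$\rho_{p-1}=\sqrt{1-e^{u_{0,p-1}}},\qquad \rho_p=\sqrt{1-e^{u_{0p}}}.$$

These operations preserve analyticity, as does the recursion (3). ∎

### B.2 Proof of Theorem 2

By Theorem 1, the process is a vine process with a common noise variance $\sigma^2$ in the two directions.

**The correlations are continuous.** The density $m_k$ of $X_{0:k}$ is the expectation, over $X_{-p:-1}$, of a product of $k+1$ transition densities. These are positive, bounded and continuous, so $m_k$ is positive and continuous.

Let $1\le k\le p$. For almost every middle block, $-2\log m_k$ is a quadratic polynomial in $(x_0,x_k)$ with leading part

$$x_0^2/W_{0k}-2Cx_0x_k+x_k^2/V_{0k},\qquad\text{where }\ \rho_k=C\sqrt{V_{0k}W_{0k}}.$$

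The three coefficients are finite differences of $\log m_k$, so they are continuous in the middle block. By (3), both variances lie in $[\sigma^2,\tau^2]$, and $1-\rho_k^2\ge\sigma^2/\tau^2$. Hence $\rho_k$ and $u_{0k}$ have continuous versions, for which (10) holds everywhere.

**Order three.** The function $\rho_1$ is constant, so (10) makes $\rho_2^2$ and $\rho_3^2$ constant. By continuity, $\rho_2$ and $\rho_3$ are constant. By (3), all conditional means are then affine and all conditional variances are constant. This proves (i).

**Order four.** Put $a(x)=\log(1-\rho_2(x)^2)$. For suitable constants $c_3,c_4$, equation (10) reads

$$\log\big(1-\rho_3(x_1,x_2)^2\big)=c_3-a(x_1)-a(x_2),\qquad \log\big(1-\rho_4(x_{1:3})^2\big)=c_4+a(x_2).$$

The squares of $\rho_3$ and $\rho_4$ are symmetric under reversal. It remains to check their signs.

For fixed $x_2$, the function $\rho_4(\cdot,x_2,\cdot)$ is continuous on $\mathbb R^2$ and has constant square. It is therefore constant, so $\rho_4$ is symmetric.

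For $\rho_3$, setting $x_1=x_2$ shows that $a\ge c_3/2$ everywhere. If $\rho_3(x,y)=0$, then $\rho_3(y,x)=0$. Otherwise $a(x)+a(y)>c_3$, so some $z\in\{x,y\}$ has $a(z)>c_3/2$. Then $\rho_3$ has no zero on

$$(\{z\}\times\mathbb R)\cup(\mathbb R\times\{z\}).$$

This set is connected and contains both $(x,y)$ and $(y,x)$, so the two values have the same sign. By (2), the process is reversible.

For a non-linear example, apply Theorem 1(ii) with $\rho_1=0$ and $\rho_2=\frac12\tanh$. By (3) and (8), the coefficient of $x_0$ in $f$ is $\rho_4$, which is not constant. This proves (ii).

**Order five.** Use the process of Section 3.3 with

$$r(x,y)=\delta+\frac{1-2\delta}{1+e^{-(x-y)/\delta}}.$$

In the window $X_{0:3}$ and in its reversal, the two middle values are independent standard Gaussians. Given these values $(x,y)$, the end values are standard bivariate Gaussian. Their correlation is $r(x,y)$ in the first window and $r(y,x)$ in the second.

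For $x\ne y$, one of these correlations tends to $1$ and the other to $0$ as $\delta\to0$. The total variation distance between the two conditional laws thus tends to $1$. Dominated convergence proves (iii). ∎

## C Thresholds for other transformers

We prove Theorem 3. Row (d) is Theorem 2.

**Row (a), order one is reversible.** By Lemma 1, the density of $(X_0,X_1)$ is $e^{-P/2}$, where $P$ has degree at most two in each variable. Let $\alpha\geq0$ be the coefficient of $x^2y^2$. It suffices to show that $P$ is symmetric.

If $\alpha=0$, both conditional precisions are affine and positive, hence constant. The pair is then Gaussian with equal margins, and so it is exchangeable.

If $\alpha>0$, there are shifted variables $\bar x=x-b$ and $\bar y=y-c$ in which

$$P=\alpha\bar x^2\bar y^2+A\bar x^2+B\bar y^2-2C\bar x\bar y-2\eta\bar x-2\zeta\bar y+\text{const},\qquad A,B\ge0 .$$

Up to constants, minus twice the logarithms of the two marginal densities are

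$$\log(\alpha\bar x^2+B)+A\bar x^2-2\eta\bar x-\frac{(C\bar x+\zeta)^2}{\alpha\bar x^2+B},$$

$$\log(\alpha\bar y^2+A)+B\bar y^2-2\zeta\bar y-\frac{(C\bar y+\eta)^2}{\alpha\bar y^2+A}.$$

If $B=0$, the first density is at least a constant multiple of $1/|\bar x|$ near $b$, which is not integrable. So $B>0$, and likewise $A>0$.

By stationarity, the derivatives of the two displayed functions are the same rational function. Only the logarithms contribute non-zero residues, at $b\pm i\sqrt{B/\alpha}$ and $c\pm i\sqrt{A/\alpha}$ respectively. Hence $b=c$ and $A=B$. Comparing the linear terms at infinity gives $\eta=\zeta$. Thus $P$ is symmetric.

**Row (a), an example of order two.** If a density on $\mathbb R^{p+1}$ is invariant under cyclic shifts of the coordinates, its first $p$ and last $p$ coordinates are equally distributed. It therefore defines a stationary process of order $p$. Take

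$$m(x_0,x_1,x_2)\propto\exp\Big(-\frac12\sum_{i\in\mathbb Z_3}x_i^2\big(1+(1+x_{i+1})^2\big)\Big).$$

This function is integrable and cyclically invariant. Its logarithm is a strictly concave quadratic in each coordinate, so both end conditionals are Gaussian. The forward one is (5).

The cubic part of the sum is $2(x_0^2x_1+x_1^2x_2+x_2^2x_0)$. It changes when $x_0$ and $x_2$ are exchanged, so the process is irreversible.

**Rows (b) and (c).** By Proposition 1 and Lemma 2, these are vine processes. At order at most two, each non-zero $\rho_k$ has at most one argument, so (2) gives reversibility.

At order three, take $\mu=0$, $\tau=1$ and $\rho_1=\rho_2=0$. This gives

$$x_3=\rho_3(x_1,x_2)\,x_0+\sqrt{1-\rho_3(x_1,x_2)^2}\;z.$$

For (b), choose $\rho_3=\frac12\tanh(x_1-x_2)$. For (c), choose $\rho_3=\frac12$ when $x_1\geq x_2$ and $\rho_3=-\frac12$ otherwise, so that both variances equal $3/4$. Both processes are irreversible by (2).

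**Row (e).** Suppose that $D_{0,k-1}$ and $D_{0k}$ are constant, and that $f_{0k}$ and $g_{0k}$ have Lipschitz versions. By Theorem 1 this holds for $k=p$.

By (8), $V_{1k}=W_{0,k-1}$. So (3) shows that $f_{0k}$ is affine in $x_0$ with slope $\rho_k(x_{1:k-1})$. Comparing two middle blocks as $x_0\to\infty$, the Lipschitz bound forces $\rho_k$ to be constant. By (9), $D_{1,k-1}$ is then constant.

By (3) again, both

$$f_{1k}-\rho_kg_{0,k-1}\qquad\text{and}\qquad g_{0,k-1}-\rho_kf_{1k}$$

are Lipschitz. Since $|\rho_k|<1$, so are $f_{1k}$ and $g_{0,k-1}$. After a shift of indices, the hypothesis holds for $k-1$. By induction all the $\rho_k$ are constant, and the process is Gaussian and reversible. ∎

## D Exactly three noise families admit irreversible examples

We prove Theorem 4. The implication (b)⇒(a) is immediate.

**(c)⇒(b).** We may rescale the process by any non-zero constant and absorb noise shifts into the mechanisms. It is therefore enough to treat one representative of each affine class. The Gaussian case is Section 3.3.

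For the other two families, put $\xi_i=e^{x_i}$ and

$$P=\prod_{i\in\mathbb Z_6}(1+\xi_i)+\sum_{i\in\mathbb Z_6}\xi_i\,\xi_{i+1}\,\xi_{i+3}.$$

Consider the densities on $\mathbb R^6$ proportional to

$$e^{\alpha\sum_ix_i}\,e^{-P}\qquad\text{and}\qquad e^{\alpha\sum_ix_i}\,P^{-\alpha-\beta}.$$

They are integrable because $P\ge\prod_i(1+\xi_i)\geq\sum_i\xi_i$. They are cyclically invariant, so each defines a stationary process of order five.

For any index $j$ we can write $P=U+U'\xi_j$, where $U$ and $U'$ are positive polynomials in the other five variables. Under the first density, $x_j+\log U'$ is log-gamma and independent of the other coordinates. Under the second, $x_j+\log(U'/U)$ is generalized logistic and independent of them. Taking $j=5$ and $j=0$ gives additive models with analytic mechanisms and the same noise in both directions.

Time reversal sends $\{0,1,3\}$ to $\{2,4,5\}$, which is not a translate of $\{0,1,3\}$ in $\mathbb Z_6$. So $P$ is not invariant under reversal, and both processes are irreversible.

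Finally, $U$ and $U'$ each contain every square-free monomial in the other five variables, with coefficient $1$ or $2$. Hence $|\log(U'/U)|\le\log2$. Both $\log U$ and $\log U'$ are Lipschitz in $x$, which proves the last assertion of the theorem.

**(a)⇒(c).** Take the order $p$ minimal. An irreversible process is not i.i.d., so $p\geq1$. Condition on a typical middle block for which the forward mechanism is not constant in $x=x_0$, and write $y=x_p$. The conditional log-density satisfies

$$\ell(x,y)=A(x)+F(y-f(x))=B(y)+G(x-g(y))\quad\text{a.e.},$$

where $F$ and $G$ are the noise log-densities and $e^A$ is integrable. Fixing a typical $y$, and then a typical $x$, shows that $A$ and $B$ have $C^3$ versions. With these versions the identity holds everywhere.

There is a point at which $f'\ne0$ and $(A'',f'')\neq(0,0)$. Otherwise $f'$ would be constant on each component of the non-empty open set $\{f'\ne0\}$. That set would then be all of $\mathbb R$, and $A$ would be affine, contradicting integrability.

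Near such a point, use $u=f(x)$ as a coordinate. Write $a(u)=A'(x)$, $b(u)=f'(x)$ and $\phi=F'$. The two representations of $\ell$ give

$$\ell_y=\phi(y-u),\qquad \ell_x=a(u)-b(u)\phi(y-u),\qquad \ell_y+g'(y)\ell_x=B'(y).$$

Differentiate the last identity once and twice in $u$, and eliminate $g'(y)$. This yields $(\ell_y)_u(\ell_x)_{uu}=(\ell_y)_{uu}(\ell_x)_u$, which simplifies to

$$(b'\phi-a')\,\phi''=\phi'\,(2b'\phi'-b''\phi+a''). \tag{11}$$

Fix $u$ at the chosen point. Then $a',b',a'',b''$ are constants with $(a',b')\ne(0,0)$, and (11) holds for every argument of $\phi$.

The function $\phi$ is not constant, since $e^F$ is integrable. So there is an interval on which $\phi'\ne0$ and $b'\phi\ne a'$. On it we may write $\phi'=Q(\phi)$ with $Q$ smooth, and (11) becomes

$$(b'v-a')\,Q'(v)=2b'Q(v)-b''v+a''.$$

Differentiating twice in $v$ gives $(b'v-a')Q'''(v)=0$. Thus $Q$ is a polynomial of degree at most two. By analyticity, $\phi'=Q(\phi)$ on all of $\mathbb R$. There are three cases.

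- If $Q$ is constant, then $\phi$ is affine.
- If $Q$ has degree one, then $\phi(z)=c_0+c_1e^{\kappa z}$.
- If $Q$ has degree two, a non-constant solution defined on all of $\mathbb R$ must lie between two distinct real roots of $Q$. Then $\phi(z)=c_0+c_1/(1+e^{-\kappa(z-z_0)})$.

Integrating, and requiring $e^F$ to be integrable, gives respectively the Gaussian, log-gamma and generalized logistic densities, up to an invertible affine change of variable. ∎
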